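\documentclass{amsproc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\matr}[1]{\mathsf{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\GF}[1]{\mathbb{F}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\defeq}{\triangleq}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\cone}{\mathcal{K}(\matr{H})}
\newcommand{\wps}{w_{\mathrm{p}}}
\newcommand{\onenorm}[1]{\lVert #1 \rVert_1}
\newcommand{\twonorm}[1]{\lVert #1 \rVert_2}

\begin{document}

\title[The Largest Pseudo-Weight of Minimal Pseudo-Codewords]
      {On the Largest Pseudo-Weight of Minimal Pseudo-Codewords
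       of the Codes from $\operatorname{PG}(2,2^s)$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We study how large the AWGN pseudo-weight of a minimal pseudo-codeword can
  be for the type-I LDPC code of the plane $\PGq$, $q=2^s$. Smarandache and
  Wauer constructed one of pseudo-weight $(2q+1)^2/(q+2)$ and conjectured that
  this is the maximum among non-codewords. We show that the maximum has order
  $q^{3/2}$, and that it is $q^{3/2}+O(q)$ when $q$ is a square. The upper
  bound follows from the inequality $\wps\leq 3q+q(q-1)^2/(N+q-1)$, where $N$
  is the size of the support. This inequality proves the conjecture for
  minimal pseudo-codewords of full support. Without that restriction the
  conjecture fails for all square $q\geq16$ and for all sufficiently large $q$.
\end{abstract}

\maketitle

\section{Introduction}

Type-I PG-LDPC codes~\cite{KLF} are highly structured codes, which makes them
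a good test case for an exact analysis of linear programming (LP) decoding.
The decision region of the LP decoder has one facet for each minimal
pseudo-codeword, up to scaling. On the Gaussian channel, the squared distance
from the transmitted signal to the hyperplane of that facet is the
pseudo-weight. The spectrum of these pseudo-weights is known to begin at the
minimum distance. In this paper we locate its other end.

Throughout, $q\defeq 2^s$ and $n\defeq q^2+q+1$. The parity-check matrix
$\matr{H}$ is the $n\times n$ incidence matrix of $\PGq$, with a row for each
line and a column for each point. A binary vector is thus a codeword when its
support meets every line in an even number of points.

Smarandache and Wauer~\cite{SW} gave upper and lower bounds on the
pseudo-weight $\wps(\vomega)$ of the minimal pseudo-codewords $\vomega$ of
$\matr{H}$. Their general bounds~\cite[Theorem~3.2]{SW} are
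\begin{equation}\label{eq:old}
  q+2\leq\wps(\vomega)\leq N,\qquad N\defeq|\supp(\vomega)|.
\end{equation}
They raised the lower bound to $\frac43(q+2)$ for pseudo-codewords whose
non-zero entries take exactly the values $1$ and $2$ and which reduce to a
codeword modulo $2$. Lower bounds for other patterns of entries, and the
spectra for $q=2$ and $q=4$, can be found in~\cite{VSKTV,VS,SV}. For the upper
end of the spectrum, \cite{SW} contains the following construction.

\begin{example}[{\cite[Theorem~3.12]{SW}}]\label{ex:line}
  The vector with entry $q$ on the points of one line, and entry $1$ on all
  other points, is a minimal pseudo-codeword. Its pseudo-weight is
  $(2q+1)^2/(q+2)$, which is less than $4q$.
\end{example}

Let $W(q)$ be the largest pseudo-weight of a minimal pseudo-codeword that is
not a multiple of a codeword. The conjecture stated as Theorem~3.14
in~\cite{SW} is that $W(q)=(2q+1)^2/(q+2)$. To our knowledge, the best general
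estimates so far are those of Example~\ref{ex:line} and~\eqref{eq:old}, which
place $W(q)$ between about $4q$ and about $q^2$.

We improve both estimates. First, for minimal pseudo-codewords we replace the
upper bound in~\eqref{eq:old} by
\begin{equation}\label{eq:new}
  \wps(\vomega)\leq\min\left\{N,\ 3q+\frac{q(q-1)^2}{N+q-1}\right\}
  <(q+1)(\sqrt q+1).
\end{equation}
For $N=n$ the minimum is exactly the conjectured value, and
Example~\ref{ex:line} is, up to scaling, the only case of equality. Second, we
construct minimal pseudo-codewords showing that
\[
  W(q)>q^{3/2}\quad(s\text{ even}),\qquad
  W(q)\geq\Big(\frac{\sqrt2}{3}-o(1)\Big)q^{3/2}\quad(s\text{ odd},\ s\to\infty).
\]
So $W(q)$ has order $q^{3/2}$, and the conjecture is false in general. Third,
we show that the minimum in~\eqref{eq:new} has the right dependence on $N$.
For each power of two $h$ with $s^6\leq h\leq q/s^6$, it is attained within a
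factor $2+o(1)$ at some $N\sim hq$, as $s\to\infty$. The factor is $1+o(1)$ if
$h/\sqrt q$ tends to zero or to infinity.

Section~\ref{sec:background} fixes the notation and recalls the test for
minimality. Section~\ref{sec:results} contains the proof of~\eqref{eq:new},
followed by a construction for square $q$ and a construction for all large
$q$. Section~\ref{sec:conclusions} lists what remains open.

\section{Background and Definitions}\label{sec:background}

We index the components of $\vomega\in\R^n$ by the points of the plane, and
for a line $L$ we write $\omega(L)\defeq\sum_{P\in L}\omega_P$. The
\emph{fundamental cone} $\cone$ of~\cite{FWK,KV} consists of the vectors with
non-negative components such that
\begin{equation}\label{eq:cone}
  \omega(L)\geq2\omega_P\qquad\text{for all lines $L$ and all $P\in L$.}
\end{equation}
Its elements are the \emph{pseudo-codewords}. A non-zero pseudo-codeword is
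\emph{minimal} if it spans an edge of the cone. The only channel we consider
is the additive white Gaussian noise (AWGN) channel, for which the
\emph{pseudo-weight} of $\vomega\neq\vect0$ is~\cite{FKKR,KV}
\[
  \wps(\vomega)\defeq\onenorm{\vomega}^2/\twonorm{\vomega}^2 .
\]

Given a pseudo-codeword $\vomega$, we call a line $L$ \emph{tight} if
$\omega(L)=2\omega_P>0$ for some $P\in L$, and we call such a point $P$ a
\emph{leader} of $L$. The usual rank test for minimality can be stated as
follows.

\begin{lemma}\label{lem:test}
  Let $\vomega$ be a non-zero pseudo-codeword. Let $\mathcal V(\vomega)$ be
  the space of all $\vnu\in\R^n$ such that
  $\supp(\vnu)\subseteq\supp(\vomega)$, and $\nu(L)=2\nu_P$ whenever $L$ is a
  tight line of $\vomega$ with leader $P$. Then $\vomega$ is minimal if and
  only if $\mathcal V(\vomega)=\R\vomega$.
\end{lemma}

\begin{proof}
  The linear span of the smallest face of a polyhedral cone containing
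  $\vomega$ is cut out by the constraints that hold with equality at
  $\vomega$. This span is $\mathcal V(\vomega)$, because the equations of the
  lines with $\omega(L)=0$ follow from the condition on the support.
\end{proof}

In the constructions we view $\PGq$ as the affine plane $\GF{q}^2$ together
with a line at infinity. The lines $y=mx+b$ of slope $m$ meet it in the point
$(m)$, and the vertical lines meet it in $(\infty)$.

\section{Bounds on the Pseudo-Weight of Minimal Pseudo-Codewords}
\label{sec:results}

\subsection{An Upper Bound in Terms of the Support}

The upper bound rests on two facts. A minimal pseudo-codeword with a large
support has many tight lines, and a pseudo-codeword with many tight lines has
small pseudo-weight.

\begin{lemma}\label{lem:many}
  A minimal pseudo-codeword with support of size $N$ has at least $N-1$ tight
  lines.
\end{lemma}

\begin{proof}
  If a tight line has two leaders $P$ and $P'$, then it contains no other
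  point of the support. On vectors supported in $\supp(\vomega)$, both of its
  equations then read $\nu_P=\nu_{P'}$. So each tight line imposes a single
  equation on this $N$-dimensional space, and Lemma~\ref{lem:test} gives the
  claim.
\end{proof}

The next proof uses the Gram matrix of the tight constraints, which was
computed in~\cite{SW} for Example~\ref{ex:line}. It is related to the
second-moment and eigenvalue arguments that bound the size of minimal blocking
sets~\cite{BT,BMS}.

\begin{lemma}\label{lem:tight}
  If a non-zero pseudo-codeword $\vomega$ has $\tau$ tight lines, then
  \[
    \wps(\vomega)\leq3q+\frac{q(q-1)^2}{\tau+q}.
  \]
\end{lemma}

\begin{proof}
  Choose one leader on each tight line $L$. Let $\vect a_L\in\R^n$ be equal to
  $-1$ at this leader, to $1$ at the other $q$ points of $L$, and to $0$
  elsewhere. Writing $\vect1$ for the all-one vector, we have
  \[
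    \langle\vect a_L,\vomega\rangle=0,\qquad
    \langle\vect a_L,\vect1\rangle=q-1,\qquad
    \twonorm{\vect a_L}^2=q+1 .
  \]
  Distinct lines share exactly one point, so
  $\langle\vect a_L,\vect a_{L'}\rangle=\pm1$ for $L\neq L'$. Hence the sum
  $\vect v\defeq\sum_L\vect a_L$ over the tight lines satisfies
  \begin{equation}\label{eq:gram}
    \twonorm{\vect v}^2\leq\tau(q+1)+\tau(\tau-1)=\tau(\tau+q).
  \end{equation}
  Let $\theta\defeq(q-1)/(\tau+q)$. Since
  $\onenorm{\vomega}=\langle\vect1-\theta\vect v,\vomega\rangle$, the
  Cauchy--Schwarz inequality gives
  \begin{equation}\label{eq:cs}
    \wps(\vomega)\leq\twonorm{\vect1-\theta\vect v}^2
    \leq n-2\theta\tau(q-1)+\theta^2\tau(\tau+q)
    =n-\frac{\tau(q-1)^2}{\tau+q}.
  \end{equation}
  This is the stated bound, because $n-(q-1)^2=3q$.
\end{proof}

\begin{theorem}\label{th:upper}
  Let $\vomega$ be a minimal pseudo-codeword of $\matr H$ with support of size
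  $N$. Then
  \[
    \wps(\vomega)\leq
    B(N)\defeq\min\left\{N,\ 3q+\frac{q(q-1)^2}{N+q-1}\right\},
  \]
  and $B(N)<(q+1)(\sqrt q+1)$.
\end{theorem}

\begin{proof}
  The bound $\wps(\vomega)\leq N$ is the Cauchy--Schwarz inequality, and the
  other bound follows from Lemmas~\ref{lem:many} and~\ref{lem:tight}. Write
  $B$ for $B(N)$. Since $B\leq N$, we have $B-3q\leq q(q-1)^2/(B+q-1)$, that
  is, $(B-3q)(B+q-1)\leq q(q-1)^2$. Completing the square,
  \[
    \big(B-q-\tfrac12\big)^2\leq q(q-1)^2+\big(2q-\tfrac12\big)^2
    =q^3+2q^2-q+\tfrac14<q(q+1)^2 .
  \]
  Therefore $B<q+\frac12+(q+1)\sqrt q$.
\end{proof}

The case $N=n$ shows that the conjecture of~\cite{SW} is true for vectors of
full support.

\begin{corollary}\label{cor:full}
  A minimal pseudo-codeword $\vomega$ with no zero component satisfies
  $\wps(\vomega)\leq(2q+1)^2/(q+2)$. Equality holds if and only if $\vomega$
  is a positive multiple of one of the vectors of Example~\ref{ex:line}.
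\end{corollary}

\begin{proof}
  The inequality follows from $3q+(q-1)^2/(q+2)=(2q+1)^2/(q+2)$, and
  Example~\ref{ex:line} attains it. Suppose that equality holds. The bound of
  Lemma~\ref{lem:tight} is strictly decreasing in $\tau$, so $\tau=n-1$, and
  exactly one line $L_0$ is not tight. Moreover, equality holds
  in~\eqref{eq:gram} and~\eqref{eq:cs}.

  Equality in~\eqref{eq:gram} means that the chosen leader of a tight line is
  the chosen leader of every tight line through it. The line joining two
  distinct chosen leaders must therefore be $L_0$. There are at least two
  chosen leaders, since $n-1>q+1$, so all of them lie on $L_0$. Thus $\vect v$
  equals $-q$ on $L_0$ and $q+1$ elsewhere. By equality in~\eqref{eq:cs},
  $\vomega$ is proportional to $\vect1-\theta\vect v$, so it takes one value
  on $L_0$ and one value off $L_0$. Any tight line shows that the first value
  is $q$ times the second.
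\end{proof}

Theorem~\ref{th:upper} also limits the support of minimal pseudo-codewords
with small entries.

\begin{corollary}
  Let $\vomega$ be a minimal pseudo-codeword with integer entries, let $R$ be
  the ratio of its largest to its smallest non-zero entry, and let
  $\beta\defeq4R/(R+1)^2$. Then
  $|\supp(\vomega)|\leq q^{3/2}/\sqrt\beta+3q/\beta$. In particular, if the
  entries lie in $\{0,1,2\}$, then
  $|\supp(\vomega)|\leq\frac{3}{\sqrt8}q^{3/2}+\frac{27}{8}q$.
\end{corollary}

\begin{proof}
  By~\cite[Corollary~3.8]{SW} we have $\wps(\vomega)\geq\beta N$. Hence
  $\beta N\leq3q+q^3/N$, and it remains to solve this quadratic inequality.
  For entries in $\{0,1,2\}$ we have $\beta\geq8/9$.
\end{proof}

\subsection{Maximization of the Pseudo-Weight for Square $q$}

The bound $B(N)$ is largest when $N$ is close to $q^{3/2}$. The Hermitian
curve, which is extremal for the problem on blocking sets in~\cite{BT}, has
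this size and has a tangent at each of its points. We make the tangents tight
by adding points at infinity, and we link the resulting equations by one point
of larger value.

\begin{theorem}\label{th:herm}
  Let $q=r^2$, and let $U\defeq\{(x,y)\in\GF q^2\mid y^r+y=x^{r+1}\}$. Let
  $\vomega$ be equal to $1$ on $U$ and at the points $(m)$, $m\in\GF q$, to
  $r$ at $(\infty)$, and to $0$ elsewhere. Then $\vomega$ is a minimal
  pseudo-codeword that is not a multiple of a codeword, and
  \[
    \wps(\vomega)=\frac{(q+\sqrt q+1)^2}{\sqrt q+2}>q^{3/2}.
  \]
\end{theorem}

\begin{proof}
  The map $y\mapsto y^r+y$ is $r$-to-one from $\GF q$ onto $\GF r$. So every
  vertical line contains $r$ points of $U$, and $|U|=r^3$. In characteristic
  two, the point $(x,mx+b)$ lies in $U$ if and only if
  \begin{equation}\label{eq:norm}
    (x+m^r)^{r+1}=m^{r+1}+b^r+b .
  \end{equation}
  The right-hand side lies in $\GF r$. There is one solution $x$ if it is
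  zero, and there are $r+1$ solutions otherwise.

  The non-zero entries on a line of slope $m$ are therefore $2$ or $r+2$ ones.
  On a vertical line they are $r$ ones and one $r$, and on the line at
  infinity they are $q$ ones and one $r$. In each case~\eqref{eq:cone} holds.

  Let $\vnu\in\mathcal V(\vomega)$ and $P=(x,y)\in U$. For the line through
  $P$ of slope $m=x^r$ we have $x+m^r=0$, so both sides of~\eqref{eq:norm}
  vanish. This line meets the support only in $P$ and $(x^r)$. It is tight,
  and so $\nu_P=\nu_{(x^r)}$. The vertical line with first coordinate $x$ is
  tight with leader $(\infty)$, which now gives $r\nu_{(x^r)}=\nu_{(\infty)}$.
  As $x^r$ runs through $\GF q$, the vector $\vnu$ is a multiple of $\vomega$.
  By Lemma~\ref{lem:test}, $\vomega$ is minimal. It has two distinct non-zero
  entries, so it is not a multiple of a codeword.

  Finally, $\onenorm{\vomega}=r^3+r^2+r$ and $\twonorm{\vomega}^2=r^3+2r^2$.
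  Hence
  \[
    \wps(\vomega)=\frac{(r^2+r+1)^2}{r+2}=r^3+\frac{3r^2+2r+1}{r+2}.\qedhere
  \]
\end{proof}

\begin{example}
  For $q=4$ the vector has twelve ones and one two. Minimal pseudo-codewords
  with these entries were already reported in~\cite[Section~3]{VS}. For $q=16$
  it has eighty ones and one four, and its pseudo-weight $84^2/96=73.5$
  exceeds the conjectured maximum $60.5$. Table~\ref{tab} gives further
  values.
\end{example}

\begin{table}[ht]
\caption{The conjectured value of $W(q)$ and the new bounds.}\label{tab}
\begin{center}
\begin{tabular}{|c||c|c|c|}\hline
$q$ & conjecture of \cite{SW} & lower bound & upper bound\\
    & (rounded) & (Theorem~\ref{th:herm}) & (Theorem~\ref{th:upper})\\ \hline\hline
$16$  & $60.5$   & $73.5$   & $85$\\
$64$  & $252.1$  & $532.9$  & $585$\\
$256$ & $1020.0$ & $4140.5$ & $4369$\\ \hline
\end{tabular}
\end{center}
\end{table}

\subsection{Minimal Pseudo-Codewords for All Large $q$}

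Our second construction needs no subfield, and it allows us to choose the size
of the support. We build a set $X$ of $hq$ affine points such that, for most
slopes, every line of that slope contains exactly $h$ points of $X$. Giving
the value $h$ to the point at infinity of such a slope makes $q$ lines tight.
By Lemma~\ref{lem:many}, about $h$ slopes are needed if these lines are to
force minimality. We will show that $(1+o(1))h$ random slopes suffice.

We need two preliminary lemmas. The first gives a subspace that has small
intersection with each of its multiples. Such subspaces are familiar from
cyclic subspace codes, see e.g.~\cite{RRT}; we prove the version that we use.

\begin{lemma}\label{lem:subspace}
  Let $d$ and $j$ be positive integers such that $d-j-1$ and $s-d-j-2$ are
  positive and have product at least $2s$. Then there is an $\GF2$-subspace
  $S\subseteq\GF q$ of dimension $d$ with $|S\cap cS|\leq2^{-j}|S|$ for all
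  $c\in\GF q\setminus\{0,1\}$.
\end{lemma}

\begin{proof}
  Choose $S$ uniformly among the subspaces of dimension $d$. Fix $c\neq0,1$,
  and let $i\defeq\lfloor(d-j)/2\rfloor$. Let $Z$ be the number of tuples
  $(x_1,\ldots,x_i)$ for which $x_1,cx_1,\ldots,x_i,cx_i$ are linearly
  independent elements of $S$. Any $2i$ given independent vectors lie in $S$
  with probability at most $2^{2i(d-s)}$, so the mean of $Z$ is at most
  $2^{i(2d-s)}$.

  Suppose that $|S\cap c^{-1}S|=|S\cap cS|\geq2^{d-j}$, and build such a tuple
  inside $S\cap c^{-1}S$, one entry at a time. After $l<i$ steps, the next
  entry $x$ is excluded only if one of $x$, $cx$, $(1+c)x$ lies in the span of
  the $2l$ earlier vectors. This excludes at most
  $3\cdot4^{i-1}\leq\frac34\,2^{d-j}$ elements. Hence $Z\geq2^{i(d-j-2)}$.
  By Markov's inequality, this has probability at most
  $2^{-i(s-d-j-2)}\leq2^{-s}$. A union bound over the $q-2$ values of $c$
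  finishes the proof.
\end{proof}

The second lemma is the classical fourth-moment computation for Sidon sets
(cf.~\cite{Rudin}), applied to a space of functions.

\begin{lemma}\label{lem:sidon}
  Let $\{e_z\}$ be a family of distinct $\pm1$-valued characters of a finite
  abelian group $\Delta$. Assume that $e_{z_1}e_{z_2}=e_{z_3}e_{z_4}$ with
  $z_1\neq z_2$ implies $\{z_1,z_2\}=\{z_3,z_4\}$. Let $V$ be a subspace of
  dimension $\delta\geq1$ of their real span. Then there are at least
  $\frac{\delta}{\delta+2}|\Delta|$ points of $\Delta$ at which some function
  in $V$ is non-zero.
\end{lemma}

\begin{proof}
  Let $\mathbb E$ denote the average over $\Delta$. For the associated inner
  product the $e_z$ are orthonormal. Let $\Pi$ be the matrix, in this basis,
  of the orthogonal projection onto $V$, and let $F_1,\ldots,F_\delta$ be an
  orthonormal basis of $V$. Put
  $\Phi\defeq\sum_lF_l^2=\sum_{z,z'}\Pi_{zz'}e_ze_{z'}$. Then
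  $\mathbb E\Phi=\delta$, and the assumption gives
  \[
    \mathbb E\Phi^2=\Big(\sum_z\Pi_{zz}\Big)^2+2\sum_{z\neq z'}\Pi_{zz'}^2
    \leq\delta^2+2\delta .
  \]
  By the Cauchy--Schwarz inequality, $\Phi$ is non-zero on a fraction at least
  $(\mathbb E\Phi)^2/\mathbb E\Phi^2\geq\delta/(\delta+2)$ of $\Delta$.
\end{proof}

We now define $X$. Assume that $s$ exceeds a suitable absolute constant, and
let $h$ be a power of two with $s^6\leq h\leq q/s^6$. Let $\kappa$ be the power
of two with $s\leq\kappa<2s$, and let $\rho\defeq\kappa^3$. Then
$\kappa\geq64$, and both $h$ and $q/h$ are at least $2\rho$.

Apply Lemma~\ref{lem:subspace} with $2^d=q/h$ and $2^j=\kappa^4$. The two
factors in its hypothesis exceed $2\log_2s-6$, and their sum is $s-2j-3$. For
large $s$ the smaller is thus at least $8$ and the larger at least $s/4$. We
obtain a subspace $S$ with
\begin{equation}\label{eq:S}
  |S|=q/h,\qquad |S\cap cS|\leq|S|/\kappa^4\quad(c\neq0,1).
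\end{equation}
Let $E\subseteq\GF q$ be any $\GF2$-subspace of size $\rho$. Let $\Tr$ be the
trace from $\GF q$ to $\GF2$, and take orthogonal complements with respect to
the form $\Tr(xy)$. Put
\[
  A\defeq S^\perp,\qquad G\defeq E^\perp,\qquad
  \Gamma\defeq A\times G,\qquad\Delta\defeq S\times E .
\]
Thus $|A|=h$ and $|G|=q/\rho$. Fix an additive injection
$\psi:\GF\rho\to\GF q/A$ and an additive bijection
$\varphi:\GF\rho\to\GF q/G$. The field $\GF\rho$ serves only as an index set,
and need not be a subfield of $\GF q$. Define
\[
  X_z\defeq\psi(z^3)\times\varphi(z)\quad(z\in\GF\rho),\qquad
  X\defeq\bigcup_{z\in\GF\rho}X_z .
\]
The \emph{blocks} $X_z$ are $\rho$ distinct cosets of $\Gamma$, so $|X|=hq$.
Call a slope $m\in\GF q$ \emph{good} if $mg\notin S$ for all
$g\in E\setminus\{0\}$. The slope $0$ is not good.

\begin{lemma}\label{lem:lines}
  No affine line meets $X$ in exactly one point. A line of good slope meets
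  $X$ in exactly $h$ points. A line of slope $0$ meets $X$ in exactly $h$
  points, all in the same block.
\end{lemma}

\begin{proof}
  A vertical line meets a block in $0$ or $q/\rho\geq2$ points. The
  intersection of a block with a line of slope $m$ is either empty or of the
  same size as the kernel of the map $A\to\GF q/G$, $x\mapsto mx+G$. This
  kernel has at least $h/\rho\geq2$ elements. We have
  $(mA+G)^\perp=\{g\in E\mid mg\in S\}$, so the map is onto when $m$ is good.
  In that case the line meets each of the $\rho$ blocks in $h/\rho$ points.
  Finally, the line $y=b$ meets only the block with $b\in\varphi(z)$, and it
  meets this block in $|A|=h$ points.
\end{proof}

The next lemma is the main step. It uses the standard translation of equal
line sums into zeros of the Fourier transform; see~\cite{Lev} for Fourier
analysis of such directions in planes of prime order.

\begin{lemma}\label{lem:slopes}
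  There is a non-empty set $D$ of at most $(1+9/s)h$ good slopes with the
  following property. Let $f:\GF q^2\to\R$ vanish outside $X$, and suppose
  that, for each $m\in D$, the sum of $f$ is the same over all lines of slope
  $m$. Then $f$ is constant on each block.
\end{lemma}

\begin{proof}
  For $\xi=(t,u)$ and $P=(x,y)$ in $\GF q^2$, let
  $[\xi,P]\defeq(-1)^{\Tr(tx+uy)}$ and $\hat f(\xi)\defeq\sum_Pf(P)[\xi,P]$.
  The annihilator of $\Gamma$ is $\Delta$. By Fourier inversion, it suffices
  to force $\hat f$ to vanish outside $\Delta$. If the line sums of slope $m$
  are all equal, then
  \begin{equation}\label{eq:slice}
    \hat f(um,u)=\sum_b(-1)^{\Tr(ub)}\sum_xf(x,mx+b)=0\qquad(u\neq0).
  \end{equation}
  We consider each coset $\Lambda=\xi_0+\Delta\neq\Delta$ separately.

  \emph{Step 1: the restriction of $\hat f$ to $\Lambda$.}
  For $\xi\in\Delta$, let $e_z(\xi)$ be the common value of $[\xi,P]$ for
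  $P\in X_z$. The $e_z$ are distinct characters of $\Delta$, and
  \[
    \hat f(\xi_0+\xi)=\sum_z\Big(\sum_{P\in X_z}f(P)[\xi_0,P]\Big)e_z(\xi).
  \]
  So the restriction of $\hat f$ to $\Lambda$ lies in the $\rho$-dimensional
  space $V_0$ spanned by the functions $\xi_0+\xi\mapsto e_z(\xi)$.

  These characters satisfy the assumption of Lemma~\ref{lem:sidon}, by the
  computation familiar from double-error-correcting BCH codes. Indeed,
  $e_{z_1}e_{z_2}=e_{z_3}e_{z_4}$ means that $\sigma\defeq z_1+z_2=z_3+z_4$
  and $z_1^3+z_2^3=z_3^3+z_4^3$. Since $z_1^3+z_2^3=\sigma^3+\sigma z_1z_2$,
  for $\sigma\neq0$ we get $z_1z_2=z_3z_4$, and hence
  $\{z_1,z_2\}=\{z_3,z_4\}$.

  \emph{Step 2: the points of $\Lambda$ reached by good slopes.}
  Call $(t,u)\in\Lambda$ \emph{usable} if $u\neq0$ and $t/u$ is good, and call
  $t/u$ its slope. Distinct usable points have distinct slopes. Otherwise
  their difference would be an element $(mg,g)$ of $S\times E$ with $g\neq0$
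  and $m$ good.

  We claim that at most $2|\Lambda|/\kappa$ points of $\Lambda$ are not
  usable. Write $\Lambda=S'\times E'$, where $S'$ and $E'$ are cosets of $S$
  and $E$. At most $|\Lambda|/\rho$ points have $u=0$. Fix
  $u\in E'\setminus\{0\}$. If $(t,u)$ is not usable, then $t\in S'\cap(u/g)S$
  for some $g\in E\setminus\{0\}$. If $g=u$, then $E'=E$, so $S'\neq S$ and
  this intersection is empty. If $g\neq u$, it is empty or a coset of
  $S\cap(u/g)S$, and by~\eqref{eq:S} it has at most $|S|/\kappa^4$ elements.
  The fraction of points that are not usable is thus at most
  $1/\rho+\rho/\kappa^4\leq2/\kappa$.

  \emph{Step 3: random slopes.}
  Let $k_1\defeq h+8h/\kappa$ and $k_2\defeq h/\kappa$, and draw
  $m_1,\ldots,m_{k_1+k_2}$ independently and uniformly from $\GF q$. The same
  draws are used for all cosets. Let $V_i$ consist of the functions in $V_0$
  that vanish at every usable point of $\Lambda$ whose slope is among
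  $m_1,\ldots,m_i$. Condition on the first $i-1$ draws, and suppose that
  $\dim V_{i-1}=\delta\geq1$. By Lemma~\ref{lem:sidon}, Step~2, and
  $|\Lambda|/q=\rho/h$, the probability that $\dim V_i<\delta$ is at least
  \begin{equation}\label{eq:drop}
    \frac\rho h\left(\frac{\delta}{\delta+2}-\frac2\kappa\right).
  \end{equation}
  We use the Chernoff bound
  $\Pr(Y\leq\mu-\lambda)\leq\exp(-\lambda^2/(2\mu))$, valid for $\lambda\geq0$
  and a binomial variable $Y$ of mean $\mu$~\cite[Theorem~2.1]{JLR}.

  Call draw $i\leq k_1$ a success if it lowers the dimension or if
  $\dim V_{i-1}<\kappa$. By~\eqref{eq:drop}, its conditional probability of
  success is at least $(1-4/\kappa)\rho/h$. The number of successes therefore
  stochastically dominates a binomial variable of mean
  $\mu=(1+8/\kappa)(1-4/\kappa)\rho$, and
  $(1+3/\kappa)\rho\leq\mu\leq2\rho$. If $\dim V_{k_1}\geq\kappa$, then every
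  success lowered the dimension, so there were at most $\rho$ successes. Hence
  \[
    \Pr(\dim V_{k_1}\geq\kappa)\leq\exp\Big(-\frac{9\rho}{4\kappa^2}\Big)
    \leq\exp(-2\kappa).
  \]

  Call draw $i>k_1$ a success if it lowers the dimension or if
  $V_{i-1}=\{0\}$. By~\eqref{eq:drop}, its conditional probability of success
  is at least $\rho/(4h)$. Over the last $k_2$ draws, the corresponding
  binomial variable has mean $\kappa^2/4\geq2\kappa$. The probability of at
  most $\kappa$ successes is thus at most
  $\exp(-\kappa^2/32)\leq\exp(-2\kappa)$. Altogether,
  \[
    \Pr\big(V_{k_1+k_2}\neq\{0\}\big)\leq2\exp(-2\kappa).
  \]

  There are fewer than $q^2=4^s$ cosets $\Lambda$, and
  $2\cdot4^s\exp(-2s)<1$. So there is a sequence of draws for which
  $V_{k_1+k_2}=\{0\}$ for every $\Lambda\neq\Delta$. Let $D$ be the set of
  good slopes in this sequence. It is non-empty because $V_0\neq\{0\}$, and
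  $|D|\leq k_1+k_2\leq(1+9/s)h$. If $f$ is as in the statement, then
  by~\eqref{eq:slice} the restriction of $\hat f$ to each $\Lambda\neq\Delta$
  lies in $V_{k_1+k_2}$, and hence is zero.
\end{proof}

We can now state the main result of this subsection.

\begin{theorem}\label{th:general}
  There is an absolute constant $s_0$ such that the following holds for
  $q=2^s$ with $s\geq s_0$. Let $h$ be a power of two with
  $s^6\leq h\leq q/s^6$. Then $\matr H$ has a minimal pseudo-codeword
  $\vomega$ with $hq$ entries equal to $1$, $k$ entries equal to $h$, and all
  other entries zero, where $2\leq k\leq(1+10/s)h$. It is not a multiple of a
  codeword, and
  \[
    \wps(\vomega)=\frac{h(q+k)^2}{q+kh}
    \geq\frac{1}{1+10/s}\cdot\frac{hq^2}{q+h^2}.
  \]
\end{theorem}

\begin{proof}
  Take $D$ from Lemma~\ref{lem:slopes}. Let $\vomega$ be equal to $1$ on $X$,
  to $h$ at the points $(m)$ with $m\in D\cup\{0\}$, and to $0$ elsewhere.
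  Then $k=|D|+1$ lies in the stated range.

  By Lemma~\ref{lem:lines}, a line with slope $m\in D\cup\{0\}$ carries $h$
  ones and one entry $h$. It satisfies~\eqref{eq:cone}, and it is tight with
  leader $(m)$. The line at infinity has $k\geq2$ non-zero entries, all equal.
  Every other line carries only zeros and ones, and never a single one. Thus
  $\vomega$ is a pseudo-codeword.

  Let $\vnu\in\mathcal V(\vomega)$, and let $f$ be its restriction to the
  affine plane. For $m\in D\cup\{0\}$, the sum of $f$ over every line of slope
  $m$ is $\nu_{(m)}$. By Lemma~\ref{lem:slopes}, $f$ has a constant value
  $f_z$ on each block $X_z$. A line of slope $0$ meeting $X_z$ gives
  $hf_z=\nu_{(0)}$, so $f$ is constant on $X$. It follows that
  $\nu_{(m)}=\nu_{(0)}$ for all $m\in D$, and that
  $\vnu=(\nu_{(0)}/h)\vomega$. By Lemma~\ref{lem:test}, $\vomega$ is minimal.
  It is not a multiple of a codeword, since $h>1$. The pseudo-weight follows
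  from $\onenorm{\vomega}=h(q+k)$ and $\twonorm{\vomega}^2=h(q+kh)$.
\end{proof}

\begin{corollary}
  Let $\vomega$ be as in Theorem~\ref{th:general}, with support of size $N$.
  As $s\to\infty$, uniformly in $h$, we have $N=(1+o(1))hq$ and
  \[
    \frac{1-o(1)}{1+\min\{h^2/q,\ q/h^2\}}
    \leq\frac{\wps(\vomega)}{B(N)}\leq1 .
  \]
  The ratio is thus at least $\frac12-o(1)$, and it tends to $1$ if
  $h/\sqrt q$ tends to zero or to infinity.
\end{corollary}

\begin{proof}
  We have $N=hq+k=(1+o(1))hq$. Since $h\leq q/s^6$, we also have
  $3q=o(q^2/h)$. Hence $B(N)=(1+o(1))\min\{hq,q^2/h\}$. Now use
  Theorems~\ref{th:upper} and~\ref{th:general} and the identity
  \[
    \frac{hq^2}{q+h^2}=\frac{\min\{hq,\ q^2/h\}}{1+\min\{h^2/q,\ q/h^2\}}.
    \qedhere
  \]
\end{proof}

Combining the upper bound with the two constructions gives the growth of
$W(q)$.

\begin{theorem}\label{th:main}
  For every $q=2^s$ we have $W(q)<(q+1)(\sqrt q+1)$. If $s$ is even, then
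  \[
    W(q)\geq\frac{(q+\sqrt q+1)^2}{\sqrt q+2},
    \qquad\text{and so}\qquad W(q)=q^{3/2}+O(q).
  \]
  If $s$ is odd and sufficiently large, then
  \[
    W(q)\geq\frac{\sqrt2}{3}\cdot\frac{q^{3/2}}{1+10/s}.
  \]
  In particular, $W(q)>(2q+1)^2/(q+2)$ for all even $s\geq4$ and for all
  sufficiently large $s$.
\end{theorem}

\begin{proof}
  The three bounds are Theorem~\ref{th:upper}, Theorem~\ref{th:herm}, and
  Theorem~\ref{th:general} with $h=\sqrt{2q}$. For the last claim, note that
  $(2q+1)^2/(q+2)<4q$, and that $4q\leq q^{3/2}$ when $q\geq16$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that the pseudo-weights of the minimal pseudo-codewords of the
code from $\PGq$, $q=2^s$, extend up to order $q^{3/2}$ and no further, with
leading constant $1$ when $s$ is even. The value conjectured in~\cite{SW} is
the exact maximum among minimal pseudo-codewords of full support. For odd $s$
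we know only that $W(q)/q^{3/2}$ lies asymptotically between $\sqrt2/3$ and
$1$, and our results do not decide the conjecture for $q=4$ or for small odd
$s\geq3$. We have not addressed the other conjecture of~\cite{SW}, which
concerns the smallest pseudo-weight of a minimal pseudo-codeword that is not a
codeword.

\end{document}
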